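# Optimal Piecewise Linear Markov Processes via transitions that store memory in the speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms such as the bouncy particle sampler move in straight lines and change velocity at random times. Invariance leaves great freedom in the choice of the new velocity, and it has not been known how much this freedom is worth. We give the exact answer for smooth, possibly multimodal targets with Gaussian-like tails, in every dimension $d\ge2$. The infimum of the asymptotic variance of an observable, over all transition rules, is an explicit integral over the contours of the target. One sequence of deterministic, invertible transition functions approaches this value for all observables at once, by using the speed of the particle as a memory. On a standard Gaussian target, the infimum is zero for the coordinates, while the log-density admits at most about $2/d$ effective samples per bounce. For Bayesian logistic regression with $N$ observations, a bounce can be worth order $N$ independent draws when estimating the posterior mean.

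**Keywords:** Asymptotic Variance, Bouncy Particle Sampler, Cramér–Rao Inequality, Markov Chain Monte Carlo, Piecewise Deterministic Markov Process

## 1. Introduction

Much of Bayesian computation consists of estimating expectations under a distribution $\pi\propto e^{-U}$ on $\mathbb R^d$. Piecewise deterministic Markov processes (PDMPs) do this by averaging along a continuous trajectory. The best known examples travel in straight lines and bounce at random times. The target suggests a canonical rate for the bounces, but it does not determine the velocity after a bounce.

Terenin and Thorngren [1] explored this freedom. They defined the class of *piecewise linear Markov processes* and found a member with a nonlinear transition function, which exchanges the speed $r$ with the angle $\theta$ between velocity and gradient. In their experiments it improved slightly on the bouncy particle sampler in dimension 100, and both methods mixed poorly in dimension 1,000. They left open whether much larger gains are possible.

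In this work, we determine the largest possible gain. We show that the infimum, over the whole class, of the asymptotic variance per bounce of an observable $f$ is

$$
\sigma_*^2(f)=\pi(|\nabla U|)\int_{\mathbb R}\ \sum_{\Gamma\subset\{U=u\}}\frac{\Big(\int_{\Omega_\Gamma}(f-\pi(f))\,d\pi\Big)^2}{\int_\Gamma\pi\,dS}\ du. \tag{1}
$$

The sum runs over the *contours* $\Gamma$, meaning the connected components of a regular level set. Here $\Omega_\Gamma$ is the bounded region enclosed by $\Gamma$, and $dS$ is surface measure. Thus the error due to variation along contours can be made arbitrarily small. The error due to variation across contours has a floor that no transition rule can lower.

Section 2 reviews earlier work, and Section 3 proves the result. Sections 4 and 5 apply it to the two models considered in [1]. Section 6 discusses its scope.

## 2. Piecewise Deterministic Markov Processes

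A PDMP [2, 3] is specified by three ingredients.

1. A flow, which the process follows between events.
2. A rate, which governs when events occur.
3. A transition rule, which selects the state after an event.

We fix the first two and optimize the third. Existing rules include the reflection of the bouncy particle sampler [4, 5], the randomized rules of the generalized bouncy particle sampler [6] and forward event-chain Monte Carlo [7], and the swap of [1].

In one dimension, Bierkens and Duncan [8] computed the asymptotic variance of the zig-zag process. Andrieu and Livingstone [9] gave criteria for ordering pairs of non-reversible samplers. For Gaussian targets as $d\to\infty$, Bierkens, Kamatani and Roberts [10] found a diffusion limit for the log-density of the bouncy particle sampler. Shiba and Kamatani [11] did the same for the forward event-chain method, and found it about eight times more efficient per event. Lower bounds are known for the relaxation time of lifts [12], and Chevallier [13] proved that product constructions need $\Omega(\sqrt d)$ events per sample. To our knowledge, the optimum over transition rules has not been found for any target with $d\ge2$.

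Several ideas below have precedents. Caracciolo, Pelissetto and Sokal [14] bounded the autocorrelation time of the energy by the specific heat for Metropolis algorithms. Our lower bound is of this kind, and uses forward and backward martingales in the manner of Lyons and Zheng [15]. Contours also govern the variance of Langevin diffusions with a very strong irreversible drift [16], although there the motion along contours is made infinitely fast. Our construction is self-repelling, like the processes in [17, 18]. The conversion of a random transition into an invertible map follows [19, 20].

## 3. Optimal Piecewise Linear Markov Processes

Throughout, $d\ge2$, $U$ is $C^\infty$, and there are positive constants $L,c_0,c_1$ such that

$$
|\nabla U(x)-\nabla U(y)|\le L|x-y|,\qquad (\nabla U(x)-\nabla U(y))\cdot(x-y)\ge c_0|x-y|^2-c_1|x-y|. \tag{2}
$$

This allows multiple modes. An *observable* is a measurable function on $\mathbb R^d$ of at most polynomial growth. We write $\|\cdot\|$ for $L^2$ norms. In this section, constants $c,C$ may depend on the target.

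Let $\mu=\pi\otimes N(0,I_d)$, and set

$$
\lambda(x,v)=(v\cdot\nabla U(x))_+,\qquad \hat\lambda(x,v)=\lambda(x,-v),\qquad \rho=\mu(\lambda),\qquad \xi=\hat\lambda\mu/\rho .
$$

The position marginal of $\xi$ is proportional to $|\nabla U|\pi$. Let $\xi_x$ be the law of $v$ given $x$. Under $\xi_x$, the speed $r$ has the $\chi_{d+1}$ law, the acute angle $\theta$ between $v$ and the gradient line has density proportional to $\cos\theta\sin^{d-2}\theta$, and the direction $\phi$ of the orthogonal component is uniform. These three variables are independent.

**Definition 1.** A *piecewise linear Markov process* has the following components.

1. Flow: $\dot x=v$ and $\dot v=0$, with $v$ refreshed from $N(0,I_d)$ at a constant rate $\gamma\ge0$.
2. Rate: bounces occur at rate $\lambda(x,v)$.
3. Transition: at a bounce, $v$ is replaced by $v'\sim Q_x(v,\cdot)$, where $Q$ is a measurable kernel such that $-v\sim\xi_x$ implies $v'\sim\xi_x$.

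If $v'=F_x(v)$ for a map $F_x$ that is invertible up to null sets, we call $F$ a *transition function*.

For a transition function, the third condition is the Fokker–Planck equation of [1]. Taking also $\gamma=0$ gives the class defined there.

A *flight* is the path $(x_t,v_t)_{0\le t\le\tau}$ between consecutive bounces. We write $z=(x,v)$ for its initial state, $x^+$ for its final position, and $z^+=(x^+,-v_\tau)$. We always start from $z\sim\xi$. The law of a single flight then does not depend on $Q$.

**Lemma 2.**

(a) The law of a flight is invariant under reversal of time and velocity. In particular $z^+\sim\xi$, and successive flights form a stationary sequence.

(b) Mark a time $t$ in the flight, using the measure $\rho\,\mathbf 1_{\{0<t<\tau\}}\,dt\,d\mathbb P$. Then $(x_t,v_t)\sim\mu$. Given this state, the part after $t$ and the reversed part before $t$ are distributed as the process started from $(x_t,v_t)$ and from $(x_t,-v_t)$ respectively, each stopped at its first bounce.

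*Proof.* With bounces switched off, the motion preserves Lebesgue measure times $N(0,I_d)$, and its $\sigma$-finite stationary law is invariant under reversal. Along this motion $U$ is unbounded, so the first bounce time is almost surely finite. With respect to this law and $d\tau$, a flight has density $\rho^{-1}\pi(x_0)\hat\lambda_0e^{-\int_0^\tau\lambda}\lambda_\tau$, where subscripts denote times. Since $\lambda-\hat\lambda=dU/dt$, for every $t\in[0,\tau]$ this equals

$$
\rho^{-1}\pi(x_t)\,\Big[\hat\lambda_0e^{-\int_0^t\hat\lambda}\Big]\Big[\lambda_\tau e^{-\int_t^\tau\lambda}\Big].
$$

Taking $t=\tau$ gives (a), and general $t$ gives (b). ∎

For an observable $f$, let

$$
G=\rho\int_0^\tau\big(f(x_t)-\pi(f)\big)\,dt,\qquad 
\sigma^2(f)=\limsup_{n\to\infty}\frac1n\,\mathbb E\,(G_1+\dots+G_n)^2,
$$

where $G_i$ is the value of $G$ on the $i$th flight. Lemma 2 gives $\mathbb E\tau=1/\rho$ and $\mathbb EG=0$. For an ergodic process, $n^{-1}\sum G_i$ is therefore the error of the time average after $n$ bounces, to first order. So $\sigma^2(f)$ is the *asymptotic variance per bounce*, and $\operatorname{Var}_\pi(f)/\sigma^2(f)$ is the effective sample size per bounce. Refreshments are not charged for.

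The variable $G$ is square integrable, even with its integrand replaced by the absolute value. Indeed, $\int_0^\tau\lambda\,dt$ is standard exponential and bounds the rise of $U$, so $\sup_t|x_t|$ has all moments. If $\gamma=0$, then $\tau=|x^+-x|/r$, where $r$ is independent of the endpoints and $\mathbb E r^{-5/2}<\infty$. If $\gamma>0$, then $\tau$ has an exponential tail. This is because, by (2), a refreshment to a fast uphill velocity causes a bounce within unit time with probability bounded below.

We can now ask how small $\sigma^2(f)$ can be.

**Theorem 3.** *Every piecewise linear Markov process satisfies $\sigma^2(f)\ge\sigma_*^2(f)$ for every observable $f$. Conversely, there are transition functions $F_1,F_2,\dots$, depending only on $\pi$, whose stationary processes with $\gamma=0$ are ergodic and satisfy*

$$
\lim_{k\to\infty}\sigma^2_{F_k}(f)=\sigma_*^2(f)<\infty\qquad\text{for every observable } f.
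$$

We first put (1) in variational form. By (2) and Sard's theorem, the critical values of $U$ form a compact null set. Over a maximal interval $I$ of regular values, the flow of $\nabla U/|\nabla U|^2$ splits $U^{-1}(I)$ into finitely many *tubes*, each a family of contours $(\Gamma_u)_{u\in I}$. By the coarea formula, the tubes carry all the mass of $\xi$.

Given a tube and $h\in C_c^\infty(I)$, let $b=h(U)$ on the tube and $b=0$ elsewhere. For the appropriate sign, $B=\pm\int h(u)\mathbf 1_{\Omega_{\Gamma_u}}du$ satisfies $\nabla B=b\nabla U$. Moreover,

$$
\operatorname{Cov}_\pi(f,B)=\pm\int h(u)\int_{\Omega_{\Gamma_u}}(f-\pi(f))\,d\pi\,du,\qquad
\xi(b^2)=\frac1{\pi(|\nabla U|)}\int h(u)^2\int_{\Gamma_u}\pi\,dS\,du .
$$

Let $\mathcal B$ be the linear span of these functions $b$. Duality in $L^2$ gives

$$
\sigma_*^2(f)=\sup_{0\ne b\in\mathcal B}\frac{\operatorname{Cov}_\pi(f,B)^2}{\xi(b^2)}. \tag{3}
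$$

The lower bound has a statistical explanation. The condition on $Q$ involves only the direction of $\nabla U$. Any valid rule is therefore also valid for $U+\varepsilon B$, and only the bounce rate carries information about $\varepsilon$. The next result is the corresponding Cramér–Rao inequality, which we prove directly.

For $\beta\in L^2(\xi)$, extended by $\beta(x,-v)=\beta(x,v)$, put

$$
M_\beta=\beta(z^+)-\int_0^\tau\beta\lambda\,dt,\qquad \hat M_\beta=\beta(z)-\int_0^\tau\beta\hat\lambda\,dt .
$$

The first is a compensated jump and the second is its reversal. Hence

$$
\mathbb E[M_\beta\mid z]=0,\qquad \mathbb E[\hat M_\beta\mid z^+]=0,\qquad \|M_\beta\|^2=\xi(\beta^2). \tag{4}
$$

**Proposition 4.** *Let $B\in C^1(\mathbb R^d)$ satisfy $\nabla B=b\nabla U$ with $b$ bounded. For every piecewise linear Markov process and every $n\ge1$,*

$$
\mathbb E\Big(\frac1n\sum_{i=1}^nG_i\Big)^2\ \ge\ \frac{\operatorname{Cov}_\pi(f,B)^2}{n\,\xi(b^2)+\operatorname{Var}_\xi(b-B)} .
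$$

*Proof.* Put $A=b-B$. Along a flight, $dB/dt=b\lambda-b\hat\lambda$. So for every $t\in[0,\tau]$,

$$
A(x)+M_b=\Big[b(x)-\int_0^tb\hat\lambda\Big]+\Big[b(x^+)-\int_t^\tau b\lambda\Big]-B(x_t). \tag{5}
$$

Under the marked measure of Lemma 2(b), both brackets have mean zero given $(x_t,v_t)$. Multiplying by $f(x_t)-\pi(f)$ and integrating gives

$$
\mathbb E\big[G\,(A(x)+M_b)\big]=-\operatorname{Cov}_\pi(f,B).
$$

Let $X_0,\dots,X_n$ be the endpoints of the flights, and let $M_i,\hat M_i$ be the values of $M_b,\hat M_b$ on flight $i$. Taking $t=\tau$ in (5) gives $A(X_{i-1})+M_i=\hat M_i+A(X_i)$. Thus, for each $j$,

$$
W:=A(X_0)+\sum_{i=1}^nM_i=\sum_{i<j}\hat M_i+\big(A(X_{j-1})+M_j\big)+\sum_{i>j}M_i .
$$

By (4), $G_j$ is orthogonal to $M_i$ for $i>j$. It is also orthogonal to $\hat M_i$ for $i<j$, because later flights depend on flight $i$ only through its final state. Therefore

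$$
\mathbb E\Big[W\sum_{j=1}^nG_j\Big]=-n\operatorname{Cov}_\pi(f,B). \tag{6}
$$

By (4), $\operatorname{Var}W=\operatorname{Var}_\xi A+n\,\xi(b^2)$. The Cauchy–Schwarz inequality finishes the proof. ∎

With (3), this proves the first half of Theorem 3. The choice $B=U$ also gives $\sigma^2(U)\ge\operatorname{Var}_\pi(U)^2$, so each effective sample of the log-density costs at least $\operatorname{Var}_\pi(U)$ bounces.

Can the bound be approached? For the rest of this section $\gamma=0$. We first show that a simple rule approaches it when helped by control variates. We then build a rule with memory that needs no such help, and finally we store the memory in the speed.

The simple rule is the *diffuse rule* $Q_x(v,\cdot)=\xi_x$. Under it, the bounce positions form a Markov chain on $\{\nabla U\ne0\}$. Its transition operator $K$ is self-adjoint by Lemma 2(a).

**Lemma 5.** *The operator $K$ has $L^2$ norm less than one on functions of mean zero.*

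*Proof.* Normalize $U\ge0$. A flight leaving $x$ at angle $\theta$ goes downhill for a distance of at least $|\nabla U(x)|\cos\theta/L$, over which $U$ drops by at least $|\nabla U(x)|^2\cos^2\theta/(2L)$. The subsequent rise is at most a standard exponential variable. By (2),

$$
KU\le U+1-c|\nabla U|^2\le(1-c')U+C .
$$

Fix a large $u$ and let $\mathcal S=\{u\le U\le u+1\}$. Every ray from $\{U\le u\}$ crosses $\mathcal S$. The integral of $\lambda$ is bounded before the crossing and is at least one during it. Hence $K(x,\mathcal S)\ge c$ on $\{U\le u\}$.

Let $y,y'\in\mathcal S$ be at distance $\ell$, and put $e=(y'-y)/\ell$. Integrating (2) gives $e\cdot\nabla U(y)\le1/\ell+c_1-c_0\ell/2$. So there is an $\ell_0$, independent of $u$, such that $\ell\ge\ell_0$ implies $e\cdot\nabla U(y)\le-1$ and, symmetrically, $e\cdot\nabla U(y')\ge1$. For such pairs, the transition density

$$
C_d\,\ell^{1-d}\,\frac{(-e\cdot\nabla U(y))_+}{|\nabla U(y)|}\,(e\cdot\nabla U(y'))_+\,\exp\Big(-\int_0^\ell\lambda(y+te,e)\,dt\Big)
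$$

is bounded below. For large $u$, the set $\mathcal S$ contains three balls at mutual distances greater than $2\ell_0$. Every point of $\mathcal S$ is at distance at least $\ell_0$ from one of the first two. It follows that $K^3(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on the third ball, for all $x\in\{U\le u\}$.

A geometric drift condition and a minorization on a sufficiently large sublevel set imply geometric ergodicity [21]. For a reversible chain, geometric ergodicity implies an $L^2$ norm less than one on mean-zero functions [22]. Apply these results to $K^3$. ∎

Let $Y$ be a square-integrable function of a flight with mean zero. By Lemma 5, there is a mean-zero $m_Y$ with $(I-K)m_Y=\mathbb E[Y\mid x]$. Under the diffuse rule,

$$
D_Y=Y+m_Y(x^+)-m_Y(x)
$$

is a martingale difference. So the asymptotic standard deviation of $Y$ is $s_0(Y)=\|D_Y\|$.

Call $Y$ *symmetric* if it is invariant under reversal, as $G$ is. For symmetric $Y,Y'$, the cross terms in $D_YD_{Y'}$ have mean zero, and

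$$
\mathbb E[D_YD_{Y'}]=\mathbb E[YY']+2\langle m_Y,(I-K)m_{Y'}\rangle=\mathbb E\big[Y'\,(Y+m_Y(x)+m_Y(x^+))\big].
$$

In particular, $s_0$ is a Hilbert norm equivalent to $\|\cdot\|$ on symmetric mean-zero functions. Write $\Pi h(x)=\int h(x,v)\,\xi_x(dv)$ and $Sh=h(z)+h(z^+)$. If $\Pi a=0$, the last display gives

$$
\mathbb E[D_YD_{Sa}]=2\,\mathbb E[a(z)D_Y]. \tag{7}
$$

**Lemma 6.** *We have $\inf s_0(G+Sa)\le\sigma_*(f)$, where the infimum is over $a\in L^2(\xi)$ with $\Pi a=0$.*

*Proof.* Let $Y$ be the $s_0$-orthogonal projection of $G$ onto the orthogonal complement of these functions $Sa$, and write $m=m_Y$. The infimum equals $s_0(Y)$. By (7) and $\mathbb E[D_Y\mid x]=0$, we have $\mathbb E[D_Y\mid z]=0$.

We first show that $D_Y=M_\beta$ for some $\beta\in L^2(\xi)$. Splitting each line at its closest point to the origin gives $G=Sg$, where

$$
g(x,v)=\rho\int_0^{-x\cdot v/|v|^2}\big(f(x+tv)-\pi(f)\big)\,dt\ \in L^2(\xi). \tag{8}
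$$

So $D_Y$ is an $L^2$ limit of sums $h_1(z)+h_2(z^+)$ with $h_1,h_2$ bounded. Since $\mathbb E[D_Y\mid z]=0$, it is also a limit of terms $h_2(z^+)-\mathbb E[h_2(z^+)\mid z]$.

Extend $h_2$ evenly in $v$, and let $\bar h(x,v)$ be the mean of $h_2(z^+)$ for the process started at any state $(x,v)$. Along a line, $d\bar h/dt=\lambda(\bar h-h_2)$. Hence $h_2(z^+)-\bar h(z)=M_\beta$, with $\beta=h_2-\bar h$ at uphill states. The functions $M_\beta$ form a closed subspace by (4), which proves the claim.

Next we show that $\beta$ does not depend on $v$. Subtracting from $D_Y=M_\beta$ its reversal gives

$$
2m(x^+)-2m(x)=\beta(z^+)-\beta(z)-\int_0^\tau\beta\,U'\,dt,
$$

where a prime denotes the derivative along the line. Thus, on almost every line, the function $2m-\beta+\int_0^t\beta U'$ takes equal values at almost every pair $t<t^+$ with $U'(t)<0<U'(t^+)$. By (2), $U'$ is negative near $-\infty$ and positive near $+\infty$. So this function is almost everywhere constant on $\{U'\ne0\}$.

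On that set, $\beta-2m$ therefore agrees with an absolutely continuous function $B$ on the line, satisfying $B'=(B+2m)U'$. Equivalently,

$$
(e^{-U}B)'=V\cdot v,\qquad V=2m\,e^{-U}\nabla U .
$$

By the Cauchy–Schwarz inequality, $(1+|x|)^j|V|$ is integrable for every $j$. So $e^{-U}B$ has limits at both ends of almost every line. These limits vanish because $\int B^2e^{-U}|U'|\,dt<\infty$. Hence

$$
\int_{\mathbb R}V(x+tv)\cdot v\,dt=0,\qquad e^{-U(x)}B(x,v)=-\int_0^\infty V(x+tv)\cdot v\,dt. \tag{9}
$$

A vector field whose line integrals all vanish is a gradient [23]. We include the argument in the form needed here. The first identity in (9) shows that the Fourier transform satisfies $\hat V(\omega)\cdot v=0$ whenever $v\perp\omega$. So $\hat V(\omega)$ is parallel to $\omega$, and $V$ is curl-free. Its convolution $V_\varepsilon$ with a compactly supported mollifier is a rapidly decaying gradient $\nabla\Phi_\varepsilon$. Since $d\ge2$, we may take $\Phi_\varepsilon\to0$ at infinity. Then $-\int_0^\infty V_\varepsilon(x+tv)\cdot v\,dt=\Phi_\varepsilon(x)$ for every $v\ne0$.

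Letting $\varepsilon\to0$ in $L^1_{\rm loc}$ shows that $B$ depends only on $x$, and that $\nabla(e^{-U}B)=V$ weakly. Thus $\beta=B+2m$ is a function $b(x)$, with $\nabla B=b\nabla U$. On each tube, $B$ has zero derivative along the contours, so $B$ and $b$ are functions of $U$ there. Hence $b$ lies in the $L^2(\xi)$ closure of $\mathcal B$.

Finally, let $\tilde b\in\mathcal B$. Apply (6) to the diffuse rule, divide by $n$, and let $n\to\infty$. This gives $\mathbb E[D_GM_{\tilde b}]=-\operatorname{Cov}_\pi(f,\tilde B)$. By (3) and continuity,

$$
s_0(Y)^2=\mathbb E[D_GD_Y]=\mathbb E[D_GM_b]\le\sigma_*(f)\,\xi(b^2)^{1/2}=\sigma_*(f)\,s_0(Y). \qquad ∎
$$

We now let the dynamics do the work of the control variates. The idea is to keep a running total of $Sa$ and to bias each outgoing velocity slightly, so that the total stays under control. Adding a multiple of $Sa$ to $G$ then makes almost no difference, and we may choose the best multiple in the analysis.

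**Definition 7.** Let $a$ be a bounded $\mathbb R^k$-valued function with $\Pi a=0$, and let $R\ge1$. Let $p$ be the density of $N(0,R^2I_k)$, and put $q_x(u)=\int p(u-a(x,v))\,\xi_x(dv)$. The *memory rule* carries a variable $w\in\mathbb R^k$, which is constant during flights. At a bounce at $x^+$ it produces $z'=(x^+,v')$ and $w'$. With probability $R^{-3}$ it *resets*, drawing $(v',w')$ from $\xi_{x^+}\otimes p$. Otherwise it performs the following steps.

1. Set $u=w+a(z^+)$.
2. With probability $\big(1-q_{x^+}(-u)/q_{x^+}(u)\big)_+$, replace $u$ by $-u$. We call this a *flip*.
3. Draw $v'$ with density $p(u+a(z'))/q_{x^+}(-u)$ with respect to $\xi_{x^+}$, and set $w'=u+a(z')$.

This rule preserves $\xi_x\otimes p$ exactly. After step 1, $u$ has density $q_x(u)$. After step 2 its density is $\min\{q_x(u),q_x(-u)\}+(q_x(-u)-q_x(u))_+=q_x(-u)$. So $(u,v')$ has density $p(u+a(z'))$, which means that $(v',w')\sim\xi_x\otimes p$.

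Write $s_R$ for the asymptotic standard deviation under the memory rule, started from $\xi\otimes p$.

**Lemma 8.** *The chain $(z,w)$ is ergodic, and its transition operator $T$ is such that $I-T$ has a bounded inverse on mean-zero functions. Moreover,*

$$
s_R(G)\le\min_{\kappa\in\mathbb R^k}s_0(G+\kappa\cdot Sa)+CR^{-1/2}\|G\|,
$$

*where $C$ depends on $a$ but not on $R$ or $f$.*

*Proof.* Let $h(z,w)$ have mean zero, and put $\bar h=\mathbb E[h\mid x]$. Keeping only the resets,

$$
2\langle h,(I-T)h\rangle=\|h(z',w')-h(z,w)\|^2\ge R^{-3}\big(\|h-\bar h\|^2+\|h(z,w)-\bar h(x^+)\|^2\big).
$$

Lemma 5 gives $\|\bar h(x)-\bar h(x^+)\|\ge c\|\bar h\|$, so the right side is at least $cR^{-3}\|h\|^2$. This proves ergodicity and $\|(I-T)^{-1}\|\le CR^3$. Consequently $s_R(h)^2\le2\langle h,(I-T)^{-1}h\rangle\le CR^3\|h\|^2$. A mean-zero function $Y$ of one step is a martingale difference plus its conditional mean, so

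$$
s_R(Y)\le\|Y\|+CR^{3/2}\,\big\|\mathbb E[Y\mid z,w]\big\|. \tag{10}
$$

Adding a telescoping term $h(z,w)-h(z',w')$ to $Y$ does not change $s_R(Y)$.

Write $O_*(\delta)$ for a quantity bounded by $C\delta e^{C|w|/R}$. Since $w/R$ is standard normal and independent of the flight, the exponential factor costs only a constant in $L^2$. Because $\Pi a=0$,

$$
\frac{q_x(u)-q_x(-u)}{p(u)}=2\int\sinh\Big(\frac{u\cdot a}{R^2}\Big)e^{-|a|^2/(2R^2)}\,d\xi_x=O_*(R^{-3}).
$$

Similarly $q_x(\pm u)/p(u)=1+O_*(R^{-2})$, and this ratio is bounded below by Jensen's inequality. Given the flight and $w$, a reset or flip therefore has probability $O_*(R^{-3})$, and the density of $v'$ with respect to $\xi_{x^+}$ is

$$
1-R^{-2}\,w\cdot a(z')+O_*(R^{-2}). \tag{11}
$$

Up to telescoping terms, $Sa$ equals $a(z^+)+a(z')+w-w'$. This vanishes unless there is a reset or flip, and it is at most $C+|w|+|w'|$ in size. Its norm is thus $O(R^{-1/2})$, and its conditional mean has norm $O(R^{-2})$. By (10),

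$$
s_R(\kappa\cdot Sa)\le C|\kappa|R^{-1/2}. \tag{12}
$$

Choose a minimizer $\kappa$ with $|\kappa|\le C\|G\|$. Put $D=D_{G+\kappa\cdot Sa}$ and $\varphi(z)=\mathbb E[D\mid z]$. Then $\Pi\varphi=0$, and minimality together with (7) gives $\xi(a\varphi)=0$. By Lemma 5 we can solve $(I-K)\chi=\Pi(a\varphi)$. Define

$$
\psi(z,w)=R^{-2}\,w\cdot\mathbb E[\chi(x^+)\mid z],\qquad Y=D-\varphi(z)+\varphi(z')+\psi(z,w)-\psi(z',w').
$$

Then $s_R(Y)=s_R(G+\kappa\cdot Sa)$. We use (11) and the fact that $|w'-w|\le C$ unless there is a reset or flip. Conditionally on the flight and $w$, the means of $\varphi(z')$ and $\psi(z',w')$ are

$$
-R^{-2}\,w\cdot\Pi(a\varphi)(x^+)\qquad\text{and}\qquad R^{-2}\,w\cdot K\chi(x^+),
$$

up to errors of norm $CR^{-2}\|G\|$. The leading terms in $\mathbb E[Y\mid z,w]$ cancel by the choice of $\chi$. So this conditional mean has norm at most $CR^{-2}\|G\|$.

Both $\psi$ and the conditional mean of $\varphi(z')$ have norm at most $CR^{-1}\|G\|$. Hence

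$$
\|Y\|^2\le\|D-\varphi(z)\|^2+\|\varphi\|^2+CR^{-1}\|G\|^2=\|D\|^2+CR^{-1}\|G\|^2 .
$$

Now (10) gives $s_R(G+\kappa\cdot Sa)\le\|D\|+CR^{-1/2}\|G\|$, and (12) completes the proof. ∎

The memory rule is random and has an extra variable, so it lies outside the class of [1]. However, the speed is conserved during a flight and has no effect on where the flight ends. Its fine digits can hold both the memory and the random numbers.

**Lemma 9.** *For every memory rule and every $\delta>0$, there is a transition function $F$ whose stationary process is ergodic and satisfies $\sigma_F(f)\le s_R(G)+\delta\|G\|$ for all observables $f$.*

*Proof.* Consider the input $(z^+,w)$ and output $(z',w')$ of a stationary bounce, together with an independent uniform variable. Encode this triple as one real number by a Borel isomorphism. Let $u$ and $u'$ be its conditional quantiles given the input and given the output, respectively. The extra uniform makes both conditional laws atomless. So $u$ is uniform and independent of the input, and $u'$ is uniform and independent of the output. Each pair determines the triple almost surely. We obtain a measure-preserving bijection, up to null sets,

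$$
(z^+,w,u)\longmapsto(z',w',u'), \tag{13}
$$

which fixes the position and realizes the memory rule.

Now fix an integer $J$. The quantile of the speed $r$ under $\chi_{d+1}$ has independent fair binary digits. Use the first $J$ of them as the first $J$ digits of the quantile of a *virtual speed* $\tilde r$. Distribute the rest among the quantile of $\tilde r$, the quantiles of the coordinates of $w$, and uniform variables $(u_j)_{j\in\mathbb Z}$. Each receives infinitely many digits, and $u_j$ receives none of the first $J+|j|$. This defines a measure-preserving bijection $r\leftrightarrow(\tilde r,w,(u_j))$.

The function $F$ decodes $r$ and applies (13), using the virtual speed and $u=u_1$. It then replaces $u_1$ by $u'$, shifts the sequence $(u_j)$ one place to the left, and encodes the result as the new speed. Each operation is invertible and measure-preserving, so $F$ is a transition function.

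The decoded variables follow the memory rule. Extend that stationary chain to all integer times, including the variables $u,u'$ in each step. Then $(u_j)$ lists the past values of $u'$ and the future values of $u$. The process of $F$ is thus a factor of an ergodic chain, and is ergodic.

It remains to compare true and virtual flight times. The two values of $G$ are $\hat G/r$ and $\hat G/\tilde r$, where $\hat G$ is the same integral taken with respect to arc length. The variable $\hat G$ has mean zero, is independent of $r$, and satisfies $\|\hat G\|\le C\|G\|$.

Let $\iota_j$ be the conditional mean of $1/r$ given the first $J+j$ digits. As a function of the quantile, $1/r$ is monotone and lies in $L^{5/2}$. Truncating it at height $\Lambda$ gives $\|1/r-\iota_j\|^2\le C(\Lambda^{-1/2}+\Lambda^22^{-J-j})$. Optimizing over $\Lambda$ gives $\|1/r-\iota_j\|\le C2^{-(J+j)/10}$. Likewise $\|1/\tilde r-\iota_0\|\le C2^{-J/10}$. Now write

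$$
\hat G/r-\hat G/\tilde r=\hat G\,(\iota_0-1/\tilde r)+\sum_{j\ge0}\hat G\,(\iota_{j+1}-\iota_j).
$$

The $j$th summand $Y$ has mean zero and depends on at most $2j+3$ consecutive steps. It is therefore a sum of at most $2j+3$ martingale differences and one mean-zero function of a single state. Since $(I-T)^{-1}$ is bounded, the sum of $n$ consecutive shifts of $Y$ has norm at most $C(j+1)\sqrt n\,\|Y\|$, for all $n$. The first term is handled in the same way. Summing over $j$ gives $\sigma_F(f)\le s_R(G)+C2^{-J/10}\|G\|$, with $C$ independent of $J$ and $f$. Take $J$ large. ∎

*Proof of Theorem 3.* The lower bound follows from Proposition 4 and (3). Applied to the diffuse rule, it also gives $\sigma_*(f)\le s_0(G)<\infty$.

Choose bounded functions $a_1,a_2,\dots$ that are dense in $\{a\in L^2(\xi):\Pi a=0\}$. Apply Lemma 8 to $(a_1,\dots,a_k)$ with $R$ large, and then Lemma 9 with $\delta$ small. This gives a transition function $F_k$ such that, for every $f$,

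$$
\sigma_{F_k}(f)\le\min_{i\le k}s_0(G+Sa_i)+\|G\|/k .
$$

By Lemma 6, the limit of the right side is at most $\sigma_*(f)$. ∎

## 4. Example: Standard Gaussian Target

Let $U=|x|^2/2$. The contours are spheres, so $\sigma_*^2(f)=0$ for every odd $f$, including the coordinates. For $f=U$, the identity $\operatorname{div}(x\pi)=(d-2U)\pi$ evaluates the inner integral in (1), and

$$
\sigma_*^2(U)=\tfrac14\,\pi(|x|)\,\pi(|x|^3)=\tfrac14(d+1)\,\pi(|x|)^2\sim d^2/4 .
$$

Since $\operatorname{Var}_\pi U=d/2$, the best effective sample size per bounce is asymptotically $2/d$. The diffusion limit of [11] for the forward event-chain method corresponds to $1/d$, which is half of this.

Call a rule an *$(r,\theta)$ rule* if $\gamma=0$, it leaves $\phi$ unchanged, and it updates $(r,\theta)$ by a kernel that does not depend on $x$ or $\phi$. Call it *reversible* if this kernel is reversible. The swap of [1] is $\theta'=\Theta(r)$, $r'=\Theta^{-1}(\theta)$, where $\Theta$ is the increasing map between the two laws. It is an involution, and hence reversible. The next result shows that $(r,\theta)$ rules can be asymptotically optimal for the log-density, but reversible ones cannot.

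**Proposition 10.** *As $d\to\infty$, the following hold.*

(a) *There are deterministic, invertible $(r,\theta)$ rules with $\sigma^2(U)\sim d^2/4$. They come from Definition 7 with the single function $a=\frac{d+1}2\cos^2\theta-1$.*

(b) *Every reversible $(r,\theta)$ rule has $\sigma_*^2(U)/\sigma^2(U)\le\zeta(2)/2+o(1)$, where $\zeta(2)/2\approx0.82$.*

(c) *The swap has $\sigma^2(U)\ge(1-o(1))\,d^3/4$.*

*Proof.* Put $\alpha=(d+1)/2$, $H=U\sin^2\theta$ and $\eta=U\cos^2\theta$, so that $H$ is the minimum of $U$ on the current line. Under $\xi$ we have $U\sim\mathrm{Gamma}(\alpha)$ and $\cos^2\theta\sim\mathrm{Beta}(1,\alpha-1)$. Hence $H\sim\mathrm{Gamma}(\alpha-1)$, $\eta\sim\mathrm{Exp}(1)$ and $r$ are independent. The function (8) is

$$
g=\frac{\rho\sqrt{2\eta}}r\Big(H-\frac d2+\frac\eta3\Big),
$$

and its first factor has mean $1/2$. Gamma and Beta moments give

$$
\|g\|=O(\sqrt d),\qquad \operatorname{Cov}(g,H)=\frac{d-1}4,\qquad \Pi g=\frac{\sqrt U}{2\,\mathbb E\sqrt U}\cdot\frac d{d+2}\Big(U-\frac d2-1\Big).
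$$

(a) Let $h=g-\frac\alpha2(\eta-1-a)=g-\frac\alpha2(U-\alpha)\cos^2\theta$. Then $h$ has mean zero, $\|h\|=O(\sqrt d)$, and $\|\Pi h\|=O(1)$. By (7), $s_0(S(h-\Pi h))\le2\|h\|$.

Under the diffuse rule, $U(x^+)$ equals $U(x)\sin^2\theta$ plus an independent exponential variable. So $K$ is triangular on polynomials in $U$, with eigenvalues $(\alpha-1)/(\alpha-1+j)$ for $j\ge0$. These polynomials are dense among radial functions, on which the spectral gap is therefore $1/\alpha$. Thus $s_0(S\Pi h)=O(\sqrt d)$, and so $s_0(Sh)=O(\sqrt d)$.

Adding $U(x^+)-U(x)$ to $S(\eta-1)$ gives the martingale difference $2(\eta(z^+)-1)$, so $s_0(S(\eta-1))=2$. Consequently

$$
s_0\big(G+\tfrac\alpha2Sa\big)=s_0\big(\tfrac\alpha2S(\eta-1)+Sh\big)=\alpha+O(\sqrt d).
$$

Now apply Lemmas 8 and 9, with $R$ and $J$ large depending on $d$. The memory rule updates $(r,\theta,w)$ without reference to $x$ or $\phi$, so (13) can be built from these variables alone. The evolution of $U$ does not depend on $\phi$, which may therefore be left unchanged.

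(b) For a reversible rule, the values of $(H,r)$ on successive lines form a reversible Markov chain. Let $P$ be its transition operator, and let primes denote values after a bounce. Up to a telescoping term, $G$ equals $Y=g(z^+)+g(z')$, which is symmetric in the two lines that meet at the bounce. With $y=\mathbb E[Y\mid H,r]$, its covariance at lag $j\ge1$ is $\langle y,P^{j-1}y\rangle$. Let $\nu$ be the spectral measure of $y$. For any square-integrable $m(H,r)$, Fatou's lemma and the Cauchy–Schwarz inequality give

$$
\sigma^2(U)\ge2\int\frac{\nu(ds)}{1-s}\ge\frac{4\langle y,m\rangle^2}{\|m'-m\|^2}.
$$

Take $m=H-e(r)$ with $\|e\|=O(1)$. Since $H'-H=\eta-\eta'$, we have $\|m'-m\|=O(1)$. It follows that $\langle y,m\rangle=2\operatorname{Cov}(g,H)+O(\sqrt d)$, and hence

$$
\sigma^2(U)\ge(1-o(1))\,d^2/\|m'-m\|^2. \tag{14}
$$

Now take $e=0$. Both $\eta$ and $\eta'$ are standard exponential, so the rearrangement inequality gives $\mathbb E[\eta\eta']\ge\int_0^1\log t\,\log(1-t)\,dt=2-\zeta(2)$. Thus $\|m'-m\|^2\le2\zeta(2)$, which proves (b).

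(c) Take $e(r)=\alpha\cos^2\Theta(r)$, which has mean one and variance less than one. Under the swap, $\eta'=Ue(r)/\alpha$ and $\eta=Ue(r')/\alpha$. So $m'-m=(U/\alpha-1)(e(r')-e(r))$. The variables $U,r,r'$ are independent, and hence $\|m'-m\|^2\le2/\alpha$. Apply (14). ∎

Part (c) identifies a weakness of the swap when it is run without refreshment. The energy that it stores in the speed at one bounce is returned at the next, so $H-e(r)$ is nearly conserved.

Like the swap, the rules in (a) confine the particle to a plane on this target. Redrawing $\phi$ at each bounce removes that restriction without changing $\sigma^2(U)$.

## 5. Example: Bayesian Logistic Regression

Consider logistic regression with covariates $X_1,\dots,X_N\in\mathbb R^d$, coefficient vector $x$, and a fixed Gaussian prior. The negative log-posterior is smooth and strongly convex with bounded Hessian, so Theorem 3 applies. For large $N$ the posterior is nearly symmetric, and the floor (1) for the posterior mean is correspondingly low.

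**Proposition 11.** *Fix $d$. Suppose that $N^{-1}\sum_i|X_i|^3$ is bounded and that $\nabla^2U(\hat x)\succeq cNI_d$ at the posterior mode $\hat x$, for some $c>0$. Then, for each coordinate $x_j$,*

$$
\sigma_*^2(x_j)=O(N^{-1})\operatorname{Var}_\pi(x_j).
$$

*Proof.* The ratio of the two sides is unchanged by passing to $y=\sqrt N(x-\hat x)$. In these coordinates, the Hessian of $U$ is bounded, $A=\nabla^2U(0)\succeq cI_d$, and the third derivatives are $O(N^{-1/2})$. By convexity, $c'|y|-C\le U(y)-U(0)\le C|y|^2$ for large $N$. So every moment of $y$ and of $\nabla U$ is bounded uniformly in $N$. Also, integration by parts gives $\operatorname{Var}_\pi(y_j)\ge1/\pi((\partial_jU)^2)\ge c'$.

Since $\pi$ is constant on each contour, the divergence theorem gives $\int_{\Omega_\Gamma}\nabla U\,d\pi=0$. By (1), $\sigma_*(y_j)=\sigma_*(f)$ for $f=(y-A^{-1}\nabla U)_j$. Taylor's theorem gives $\|f\|_{L^4(\pi)}=O(N^{-1/2})$.

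A log-concave law satisfies the Cheeger inequality $\pi(|h|)\le C\,\pi(|y|^2)^{1/2}\,\pi(|\nabla h|)$ for $h$ of median zero [24]. Let $b\in\mathcal B$, and normalize $B$ to have median zero. Applying the inequality to $h=B|B|^{1/3}$ and using Hölder's inequality twice gives

$$
\|B\|_{L^{4/3}(\pi)}\le C\|b\nabla U\|_{L^{4/3}(\pi)}\le C\,\pi(b^2|\nabla U|)^{1/2}\,\pi(|\nabla U|^2)^{1/4}\le C\,\xi(b^2)^{1/2}.
$$

Hence $|\operatorname{Cov}_\pi(f,B)|\le CN^{-1/2}\xi(b^2)^{1/2}$, and (3) gives the result. ∎

With a suitable transition function, the plain time average of $x_j$ therefore has at least order $N$ effective samples per bounce. Gains of this kind are familiar from gradient-based control variates [25]. Here they come from the dynamics alone.

## 6. Discussion

Terenin and Thorngren [1] warned that a non-reversible sampler may travel quickly around the contours of a target while making little progress across them. Theorem 3 makes this picture exact. A better transition function can remove the error along contours to any desired degree, and (1) is what remains. On product targets, that remainder forces order $d$ bounces per effective sample of the log-density. Any larger improvement requires a change to some other part of Definition 1.

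Their proposal to let the transition act on the speed is enough to approach the optimum. In our construction the speed matters because of the information it carries. Proposition 10 shows that the way this information is used is decisive, since no involution of $(r,\theta)$ is asymptotically optimal on the Gaussian target.

The result has limits. It identifies an infimum, which we do not claim is attained. The upper bound concerns long runs: the time needed for the asymptotic variance to take effect may grow with $R$, and we have not bounded it in terms of $d$. The encoding in Lemma 9 uses exact real numbers, so an implementation would store $w$ separately and run Definition 7. A good low-dimensional choice of $a$ is explicit in Proposition 10, but finding one for a general target remains a practical problem.

Finally, we have treated the rate built from the full gradient. For subsampled or factorized rates, a fixed transition rule is valid for a larger family of targets, so we expect a higher floor. Determining it would give the exact cost of stochastic gradients for these samplers.
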